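\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\TM}{\mathsf M}

\title{Linear inequalities for the graph energy game are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the energy game of a graph, a set of vertices is worth the energy of the subgraph it induces. G.~and O.~Arizmendi showed that this game is superadditive and has a nonempty core, and asked which games their construction produces. We prove that no algorithm decides whether a linear inequality among the values of the unions of $5000$ disjoint coalitions holds in every graph. Membership in the closed cone generated by these values is undecidable too. Both statements hold for the $p$-energy for every rational $p\ge1$ except $p=2$, where they fail. The proof uses a theorem of Bowen, Chapman and Vidick. For four coalitions we find a sharp family of inequalities, valid for every convex function of the eigenvalues, which some totally balanced games violate.
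\end{abstract}

\maketitle

\section{Introduction}

This paper is about the general laws that relate the energies of the induced subgraphs of a graph. For $p\geq 1$, the $p$-energy of a graph $G$ with adjacency eigenvalues $\lambda_j$ is
$$\E_p(G)=\sum_j|\lambda_j|^p,$$
and $\E_1$ is Gutman's graph energy. G.~and O.~Arizmendi \cite{AA} introduced the cooperative game in which a set of vertices is worth the $p$-energy of the subgraph it induces. They proved that it is superadditive and that the vertex energies lie in its core. They also observed that $|x|^p$ may be replaced by any convex function, and ended by asking which games are obtained in this way.

Superadditivity and the nonemptiness of the core amount to linear inequalities that hold in every graph. To describe the games, one would like to know all such inequalities. Given disjoint, possibly empty, sets $V_1,\dots,V_n$ of vertices of $G$, put $N=\{1,\dots,n\}$ and
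\begin{equation}\label{game}
w(S)=\E_p\Bigl(G\Bigl[\,\bigcup_{i\in S}V_i\Bigr]\Bigr),\qquad S\subset N .
\end{equation}
This is a game in which player $i$ owns the set $V_i$. The games of \cite{AA} are those in which every $V_i$ is a single vertex. Let $K_p(n)$ be the closure of the set of nonnegative multiples of the games \eqref{game}. We call an inequality $\sum_Sc_Sw(S)\ge0$ \emph{valid} if it holds on $K_p(n)$. Equivalently, it holds for any $n$ disjoint coalitions in the $p$-energy game of any graph.

For $p=2$ the energy counts edges, and the valid inequalities are easy to list. Our main result is that for the other exponents they cannot be listed, even when the number of players is fixed.

\begin{thm}\label{main}
Fix $n\geq5000$ and a computable real number $p\geq1$ (for instance a rational one) with $p\neq2$.
\begin{enumerate}[(i)]
\item The set of valid inequalities with integer coefficients is not recursively enumerable.
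\item The set of games with rational values that lie outside $K_p(n)$ is not recursively enumerable.
\end{enumerate}
In particular, validity and membership are undecidable. For $p=2$ both are decidable.
\end{thm}

Thus every sound proof system with mechanically checkable proofs misses some true linear inequality for the graph energy. We have not tried to make the number $5000$ small.

New inequalities appear already with four players. In Theorem \ref{four} we give a sharp one-parameter family which holds for all convex functions at once. It shows that $K_1(4)$ is not polyhedral, and that some games all of whose subgames have nonempty cores cannot be approximated using any convex functions.

Let us mention the closest earlier work. Friedland and Gaubert \cite{FG} studied submodularity of spectral functions of principal submatrices. Boege and Bouthat \cite{BB} proved a non-polyhedrality theorem for inequalities among principal minors. Hatami and Norine \cite{HN} showed that linear inequalities in homomorphism densities are undecidable; there the graphs being counted are part of the input. See also \cite{BRW}, and \cite{DS} for polynomial inequalities in power sums.

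Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, in the stronger form proved by Bowen, Chapman and Vidick \cite{BCV} for the solution of the Aldous--Lyons problem \cite{BCLV}. A link between the trace norm and the related embedding problem of Connes goes back to Kirchberg \cite{Kir}. Undecidability in a fixed dimension was obtained for quantum correlations, by other methods, by Fu, Miller and Slofstra \cite{FMS}. We add two steps to \cite{BCV}. First, linear equations among energies of induced subgraphs can express matrix equations, and solutions by permutation and doubly stochastic matrices are realized by limits of simple graphs. Second, a bounded number of such matrix equations can encode any Turing machine.

Section 2 collects the tools we need. The two steps are carried out in Sections 3 and 4, and Theorem \ref{main} is proved in Section 5. Section 6 treats four players, and Section 7 lists what remains open.

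\section{Preliminaries}

Throughout, $p\geq1$ and $q=p/2$. In Sections 3 and 4 we assume $p\ne2$.

\subsection{Graphs and games}

Graphs are finite and simple. A game on $N$ is a function $w:2^N\to\mathbb R$ with $w(\emptyset)=0$. It is \emph{totally balanced} if its restriction to every coalition has a nonempty core. The \emph{unanimity game} of a nonempty set $S$ equals $1$ on the supersets of $S$ and $0$ elsewhere. The unanimity games form a basis of the space of games.

Taking disjoint unions of graphs adds the games \eqref{game}, so $K_p(n)$ is a closed convex cone. Its elements satisfy $0\le w(S)\le w(N)$.

\subsection{Matrix inequalities}

We write $\|y\|_s=(\Tr|y|^s)^{1/s}$, which is a quasi-norm if $s<1$, and $\|y\|$ for the operator norm. We use H\"older's inequality for these quantities, and two further facts.

\begin{prop}[Ricard \cite{Ric}]\label{mazur}
The Mazur map $v|y|\mapsto v|y|^{2/p}$, where $y=v|y|$ is the polar decomposition, is uniformly continuous from $\|\cdot\|_2$ to $\|\cdot\|_p$ on each ball of $\|\cdot\|_2$. Its modulus of continuity does not depend on the size of the matrices.
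\end{prop}

The second fact is that, if $a\geq0$, $\|a\|_p=1$ and $\|y\|\le1$, then
\begin{equation}\label{heinz}
\|a^{q/2}ya^{q/2}\|_2\leq\|aya\|_q^{\min(1,q/2)} .
\end{equation}
For $q\geq2$ this is H\"older's inequality. For $q<2$, apply the Heinz inequality $\|a^\theta ya^\theta\|\le\|aya\|^\theta\|y\|^{1-\theta}$ \cite[Chapter IX]{Bha}, with $\theta=q/2$, to all antisymmetric tensor powers. It shows that the singular values of $a^\theta ya^\theta$ are weakly log-majorized by the $\theta$-th powers of those of $aya$. Summing squares gives \eqref{heinz}.

\subsection{Matricial algebras}

By a \emph{matricial algebra} $(\M,\tau)$ we mean a tracial ultraproduct of nonzero finite-dimensional $C^*$-algebras $\M_m$ with faithful tracial states $\tau_m$. Its elements are the bounded sequences $(y_m)$, modulo those with $\lim_\omega\tau_m(y_m^*y_m)=0$, where $\omega$ is a free ultrafilter.

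Projections $P_1,\dots,P_k\in\M$ with sum $1$ lift to projections with sum $1$ in each $\M_m$: lift $\sum_j jP_j$ to a self-adjoint sequence and round the eigenvalues. It follows that $e\M e$, with its normalized trace, is matricial for every nonzero projection $e$. A \emph{symmetry} is a self-adjoint unitary.

\subsection{An undecidable problem}

A nonlocal game has a finite set of questions, a set of answers $\{0,1\}^{\Lambda(x)}$ for each question $x$, a probability distribution $\mu$ on pairs of questions, and a predicate $D(x,y,a,b)\in\{0,1\}$. A synchronous strategy consists of projection matrices $P^x_a$ with $\sum_aP^x_a=1$ for each $x$. Its value is $\sum\mu(x,y)D(x,y,a,b)\tau(P^x_aP^y_b)$, where $\tau$ is the normalized trace. We need the following part of \cite[Theorem 1.1]{BCV}.

\begin{thm}[Bowen, Chapman and Vidick]\label{bcv}
From a Turing machine $\TM$ one can compute a nonlocal game with the following properties. If $\TM$ halts, there is a strategy of value $1$ of the form
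\begin{equation}\label{pvm}
P^x_a=\prod_i\frac{1+(-1)^{a_i}\sigma_{x,i}}2,
\end{equation}
where the $\sigma_{x,i}$ are symmetric signed permutation matrices that commute for each fixed $x$. If $\TM$ does not halt, every synchronous strategy has value at most $1/2$.
\end{thm}

We will use it in the following form.

\begin{cor}\label{onepoly}
From $\TM$ one can compute a noncommutative polynomial $f$ in $X,X^*,U,F$, with integer coefficients, such that:
\begin{enumerate}[(i)]
\item if $\TM$ halts, $f$ vanishes at some signed permutation matrices $X,U,F$ with $U^2=F^2=1$;
\item otherwise, $f$ does not vanish at any unitary $X$ and symmetries $U,F$ in a matricial algebra.
\end{enumerate}
\end{cor}

\begin{proof}
Regard the $\sigma_{x,i}$ as unknown symmetries, numbered $\sigma_0,\dots,\sigma_{L-1}$. Impose that they commute for fixed $x$, and that the projections \eqref{pvm} satisfy $P^x_aP^y_b=0$ whenever $\mu(x,y)>0$ and $D(x,y,a,b)=0$. Write these relations as $r(\sigma)=0$. If $\TM$ halts, they have a solution in symmetric signed permutation matrices.

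Conversely, suppose they have a solution in a matricial algebra, and lift the $P^x_a$ to the algebras $\M_m$. Each $\tau_m$ is a convex combination of the normalized traces of the summands of $\M_m$. So some synchronous strategy has value larger than $1/2$, and $\TM$ halts.

Now put $u_j=X^{-j}UX^j$ and $E=(1+F)/2$, and consider the relations
$$Eu_j=u_jE\quad(0\le j<L),\qquad E\,r(u_0,\dots,u_{L-1})=0\quad\text{for all }r,\qquad \sum_{j<L}X^{-j}EX^j=1.$$
Given a solution $\sigma$, these hold with $U=\bigoplus_j\sigma_j$, with $X$ the cyclic shift of the blocks, and with $E$ the projection on block $0$. If they hold in $\M$, then $E\neq0$ and the $Eu_j$ solve the relations $r=0$ in $E\M E$. Clear denominators, write the displayed relations as $\rho=0$, and take $f=\sum_\rho\rho^*\rho$.
\end{proof}

\section{Matrix equations inside the energy game}

In this section we translate certain systems of matrix equations into linear equations on a game. Since $K_p(n)$ is a closure, we work with sequences of matrices of arbitrary sizes. The index of the sequence is usually omitted.

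\subsection{Two lemmas}

The first lemma says that the energy detects when two positive matrices are proportional. It is false for $p=2$.

\begin{lem}\label{twin}
Let $\lambda>0$, and let $M,M'$ be sequences of positive semidefinite matrices with
$$\Tr M^q\to t,\qquad \Tr (M')^q\to\lambda^qt,\qquad \Tr(M+M')^q\to(1+\lambda)^qt$$
for some finite $t$. Put $L=M'/\lambda$. Then $\|M^{q/2}-L^{q/2}\|_2$, $\|M^{1/2}-L^{1/2}\|_p$ and $\|M-L\|_q$ tend to $0$.
\end{lem}

\begin{proof}
Let $\epsilon$ be the sign of $q-1$. There is $c>0$ such that
\begin{equation}\label{scalar}
\epsilon\bigl(x^q-y^q-qy^{q-1}(x-y)\bigr)\geq c\,(x^{q/2}-y^{q/2})^2\qquad(x\ge0,\ y>0).
\end{equation}
Indeed, we may take $y=1$. The left side divided by $(x^{q/2}-1)^2$ then extends to a positive continuous function on $[0,\infty)$, and it tends to $1$ or to $\infty$ as $x\to\infty$.

Let $R=(M+\lambda L)/(1+\lambda)$, and restrict all matrices to the range of $R$. Apply \eqref{scalar} to an eigenvalue of $M$ and one of $R$, multiply by the squared modulus of the inner product of the corresponding unit eigenvectors, and sum. This gives
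$$\epsilon\Tr\bigl(M^q-R^q-qR^{q-1}(M-R)\bigr)\ge c\,\|M^{q/2}-R^{q/2}\|_2^2 .$$
Add $\lambda$ times the same inequality for $L$. The terms containing $R^{q-1}$ cancel, and the left side tends to $0$. This proves the first limit. The second follows from Proposition \ref{mazur}, and the third from the second by H\"older's inequality.
\end{proof}

The next lemma converts relations that hold approximately, with a weight $a$, into exact ones. It uses Connes's device of cutting along the spectral projections of the weight \cite{Con}.

\begin{lem}\label{cut}
Let $a$ be a sequence of positive semidefinite matrices with $\|a\|_p=1$, and let $h=a^q$. There are a matricial algebra $(\M,\tau)$ and a unital completely positive map $\Phi$, from the sequences of matrices bounded in operator norm to $\M$, such that:
\begin{enumerate}[(i)]
\item $\tau(\Phi(y))=\lim_\omega\Tr(h^2y)$;
\item if $\|aya\|_q\to0$, then $\Phi(y)=0$;
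\item if $u$ is unitary and $\|uh-hu\|_2\to0$, then $\Phi(u)$ is unitary;
\item if $u$ and $\Phi(u)$ are unitary, then $\Phi(uy)=\Phi(u)\Phi(y)$ and $\Phi(yu)=\Phi(y)\Phi(u)$ for all $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix the index $m$, and note that $\Tr h^2=1$. Let $t_1>\dots>t_k$ be the distinct nonzero eigenvalues of $h^2$, let $t_{k+1}=0$, and let $E_l$ be the spectral projection of $h^2$ for $[t_l,\infty)$. Let $\M_m$ be the direct sum of the algebras of operators on the ranges of the $E_l$, and put
$$\tau_m\Bigl(\bigoplus_ly_l\Bigr)=\sum_l(t_l-t_{l+1})\Tr y_l,\qquad\Phi_m(y)=\bigoplus_lE_lyE_l .$$
Since $\sum_l(t_l-t_{l+1})E_l=h^2$, the functional $\tau_m$ is a tracial state, and the induced map $\Phi$ into the ultraproduct satisfies (i). In a basis where $h=\operatorname{diag}(h_i)$,
$$\tau_m\bigl(\Phi_m(y)^*\Phi_m(y)\bigr)=\sum_{i,j}|y_{ij}|^2\min(h_i,h_j)^2\leq\sum_{i,j}|y_{ij}|^2h_ih_j=\|a^{q/2}ya^{q/2}\|_2^2 .$$
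So (ii) follows from \eqref{heinz}. For a unitary $u$, the same formula and the Cauchy--Schwarz inequality give
$$1-\tau_m\bigl(\Phi_m(u)^*\Phi_m(u)\bigr)=\frac12\sum_{i,j}|u_{ij}|^2|h_i^2-h_j^2|\leq\|uh-hu\|_2 .$$
A contraction $x\in\M$ with $\tau(x^*x)=1$ is unitary, which proves (iii). Part (iv) is Choi's theorem on multiplicative domains \cite{Choi}.
\end{proof}

\subsection{The game of a system}

\begin{defi}
A \emph{system} consists of the following data.
\begin{enumerate}
\item Finitely many variables $x_0,x_1,\dots$, some of which are declared unitary. These include $x_0$ and $x_1$.
\item A set of \emph{triples} $(i,j,k)$, which stand for the equations $x_ix_j=x_k$. In each triple, $x_i$ or $x_j$ is declared unitary. The set contains $(1,1,0)$, and it contains $(i,0,i)$ and $(0,i,i)$ for all $i$.
\item Finitely many \emph{linear relations} $\sum_i\lambda_ix_i=0$, with rational $\lambda_i$ and $\sum_i\lambda_i=0$.
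\end{enumerate}
A \emph{solution} in a matricial algebra is a family of contractions that satisfies these equations and in which the variables declared unitary are unitary. Thus $x_0=1$ and $x_1$ is a symmetry. A \emph{stochastic solution} is a family of doubly stochastic matrices that satisfies the equations, in which the variables declared unitary are permutation matrices and $\Tr x_1=0$.
\end{defi}

To a system we attach three \emph{column players} $C_0,C_1,C_2$ and some \emph{row players}. There is one row player for each triple, and one for each nonzero term of each linear relation. We write $r_i$ for the triple $(i,0,i)$. For disjoint coalitions $P,P',Q$ and $\lambda>0$, the notation $[P':P\mid Q]=\lambda$ stands for the two linear equations
$$w(P'\cup Q)=\lambda^qw(P\cup Q),\qquad w(P\cup P'\cup Q)=(1+\lambda)^qw(P\cup Q).$$
We impose the following equations on a game $w$, omitting braces.
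\begin{enumerate}[(E1)]
\item $w(\text{all rows})=w(\text{all columns})=0$ and $w(r_0,C_0)=2$.
\item $[r:r_0\mid C_s]=1$ for each triple $r\neq r_0$ and $s=0,1,2$.
\item $[C_2:C_0\mid r_0]=1$, and $[C_1:C_0\mid r_i]=1$ whenever $x_i$ is declared unitary.
\item If distinct triples $r,r'$ agree in their first, second or third entry, then $[r':r\mid C_s,C_t]=1$, with $(s,t)=(0,1)$, $(1,2)$ or $(0,2)$ respectively.
\item If $r$ is the row of a term $\lambda_ix_i$ of a linear relation, then $[r:r_i\mid C_0,C_1]=|\lambda_i|$. If $R_+$ and $R_-$ are the sets of rows of the positive and of the negative terms of a relation, then $[R_+:R_-\mid C_0,C_1]=1$.
\item $w(r_0,r_1,C_0,C_1)=2^p+2^{q+1}$.
\end{enumerate}
Let $\Lambda$ be the number of triples plus the sum of the absolute values of all coefficients in the linear relations.

\begin{thm}\label{rigid}
Let $p\neq2$, and let $n$ be at least the number of players attached to a system.
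\begin{enumerate}[(a)]
\item If the system has a stochastic solution, then some $w\in K_p(n)$ with $w(N)\le6(3\Lambda)^q$ satisfies (E1)--(E6).
\item If some $w\in K_p(n)$ satisfies (E1)--(E6), then the system has a solution with $x_1\neq1$ in a matricial algebra.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let the matrices of the solution have size $d$. To a triple $r=(i,j,k)$ associate
$$\Gamma_r=\begin{pmatrix}1&x_i&x_k\\x_i^*&1&x_j\\x_k^*&x_j^*&1\end{pmatrix},$$
and to the row $r$ of a term $\lambda_ix_i$ associate $\Gamma_r=|\lambda_i|\Gamma_{r_i}$.

Each $\Gamma_r$ has the form $\sum_l\gamma_lB_l^*B_l$, with $\gamma_l\geq0$ and with $d\times3d$ matrices $B_l$ of zeros and ones. Indeed, if $x_i$ is a permutation matrix, use Birkhoff's theorem to write $x_j=\sum_l\gamma_l\pi_l$ as a convex combination of permutation matrices, and take $B_l=(1,\ x_i,\ x_i\pi_l)$. If $x_j$ is a permutation matrix, write $x_i=\sum_l\gamma_l\pi_l$ and take $B_l=(1,\ \pi_l,\ \pi_lx_j)$.

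For a large integer $m$ we build a bipartite graph. Each column player owns $d$ vertices. The vertices of row player $r$ are joined to these $3d$ vertices according to the matrix obtained by stacking $\lfloor m\gamma_l\rfloor$ copies of each $B_l$. Any further players own nothing. Divide the game of this graph by $dm^q$ and let $m\to\infty$. We obtain $w\in K_p(n)$ with
$$w(R\cup C)=\frac2d\Tr\Bigl(\sum_{r\in R}\Gamma_r^C\Bigr)^q$$
for all sets $R$ of rows and $C$ of columns. Here $\Gamma_r^C$ is the principal block submatrix indexed by $C$. The bound on $w(N)$ holds because $\sum_r\Gamma_r$ has size $3d$ and norm at most $3\Lambda$.

Equation (E1) is clear. Equations (E2), (E4) and (E5) hold because the matrices being compared are proportional with the stated ratio; for (E5) we use both $\sum\lambda_ix_i=0$ and $\sum\lambda_i=0$. For unitary $x$, the matrix $\left(\begin{smallmatrix}1&x\\x^*&1\end{smallmatrix}\right)$ has eigenvalues $2$ and $0$, each $d$ times, which gives (E3). Finally, $x_1$ has eigenvalues $\pm1$, each $d/2$ times. Hence $\left(\begin{smallmatrix}2&1+x_1\\1+x_1&2\end{smallmatrix}\right)$ has eigenvalues $4,2,0$ with multiplicities $d/2,d,d/2$, which gives (E6).
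\end{proof}

\begin{proof}[Proof of (b)]
Discard any further players. There is a sequence of Hermitian block matrices $A$ with $\|A_S\|_p^p\to w(S)$ for all $S$, where $A_S$ is the principal submatrix belonging to $S$. After padding with zeros, all blocks of $A$ are square and of the same size. By (E1), we may replace the row--row and column--column blocks by zero without changing the limits. If $B_{R,C}$ denotes the submatrix with rows $R$ and columns $C$, then
$$\|A_{R\cup C}\|_p^p=2\Tr(B_{R,C}^*B_{R,C})^q=2\Tr(B_{R,C}B_{R,C}^*)^q .$$
The matrix $B_{R,C}^*B_{R,C}$ is additive in $R$, and $B_{R,C}B_{R,C}^*$ is additive in $C$. So Lemma \ref{twin} applies to every equation in (E2)--(E5).

\emph{Step 1: a common weight.} Write $B_{rs}$ for the block in row $r$ and column $C_s$. By a unitary change of basis in each column, we may assume that the three blocks $B_{r_0s}$ are positive semidefinite. Put $a=B_{r_00}$ and $h=a^q$. By (E1), after multiplying $A$ by factors tending to $1$, we have $\|a\|_p=1$.

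For each triple $r$ write $B_{rs}=V_{rs}|B_{rs}|$, with $V_{rs}$ unitary and $V_{r_0s}=1$. By (E3) for $r_0$, and then by (E2), we have $\||B_{rs}|-a\|_p\to0$ and $\||B_{rs}|^q-h\|_2\to0$. Consequently
\begin{equation}\label{approx}
\|B_{rs}^*B_{rt}-aV_{rs}^*V_{rt}a\|_q\to0,\qquad\|(B_{rs}B_{rs}^*)^{q/2}-V_{rs}hV_{rs}^*\|_2\to0 .
\end{equation}
Take $\Phi$ from Lemma \ref{cut}, and define contractions in $\M$ by
$$y_r^{st}=\Phi(V_{rs}^*V_{rt}),\qquad x_i=y_{r_i}^{01}.$$

\emph{Step 2: unitarity.} Suppose $x_i$ is declared unitary. By (E3) and the second limit in \eqref{approx}, the unitary $u=V_{r_i0}^*V_{r_i1}$ satisfies $\|uh-hu\|_2\to0$. So $x_i$ is unitary, by Lemma \ref{cut}(iii).

\emph{Step 3: products.} Let $r,r',s,t$ be as in (E4). The off-diagonal block in the last limit of Lemma \ref{twin} gives $\|B_{rs}^*B_{rt}-B_{r's}^*B_{r't}\|_q\to0$. Hence $y_r^{st}=y_{r'}^{st}$, by \eqref{approx} and Lemma \ref{cut}(ii). Also, by Lemma \ref{cut}(iv),
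\begin{equation}\label{mult}
y_r^{02}=y_r^{01}y_r^{12}\quad\text{whenever $y_r^{01}$ or $y_r^{12}$ is unitary.}
\end{equation}
For $r_0=(0,0,0)$ all three elements equal $1$. For $r=(i,0,i)$ we therefore have $y_r^{12}=1$, and so $y_r^{02}=x_i$. For $r=(0,i,i)$ we get $y_r^{01}=1$ and $y_r^{02}=x_i$, and so $y_r^{12}=x_i$. Comparing with these rows, every triple $r=(i,j,k)$ has $(y_r^{01},y_r^{12},y_r^{02})=(x_i,x_j,x_k)$. Now \eqref{mult} and Step 2 give $x_ix_j=x_k$.

\emph{Step 4: linear relations.} For each linear relation, (E5) and Lemma \ref{twin} give
$$\Bigl\|\sum_i\lambda_iB_{r_i0}^*B_{r_i1}\Bigr\|_q\to0.$$
So $\sum_i\lambda_ix_i=0$, by \eqref{approx} and Lemma \ref{cut}(ii). The $x_i$ are therefore a solution.

\emph{Step 5: $x_1\neq1$.} Put $V=V_{r_10}$ and $u=V^*V_{r_11}$, and suppose that $x_1=1$. By Lemma \ref{cut}(i), $\|uh-h\|_2^2=2-2\operatorname{Re}\Tr(h^2u)$ tends to $0$ along $\omega$. By Proposition \ref{mazur}, so does $\|ua-a\|_p$. Thus, along $\omega$, the submatrix with rows $r_0,r_1$ and columns $C_0,C_1$ differs from
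$$\begin{pmatrix}a&a\\Va&Va\end{pmatrix}$$
by $o(1)$ in $\|\cdot\|_p$. This matrix has $p$-norm $2$, so $w(r_0,r_1,C_0,C_1)=2^{p+1}$. Together with (E6) this gives $p=q+1$, that is, $p=2$, a contradiction.
\end{proof}

\section{A system of bounded size}

The polynomial of Corollary \ref{onepoly} may be arbitrarily long. We now store it in the base $3$ digits of six rational coefficients, and let a fixed set of equations read the digits and evaluate it. Storing a tape in a Cantor expansion is a familiar idea in analog computation \cite{SS}. The constraint here is that two non-unitary variables may never be multiplied together.

\begin{thm}\label{bounded}
From a Turing machine $\TM$ one can compute a system with at most $5000$ attached players such that:
\begin{enumerate}[(i)]
\item if $\TM$ halts, the system has a stochastic solution;
\item otherwise, every solution in a matricial algebra has $x_1=1$.
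\end{enumerate}
\end{thm}

\subsection{Evaluating a polynomial from a tape}

Let $f$ be given by Corollary \ref{onepoly}, and put
$$(g_0,\dots,g_5)=(1,\ X,\ X^*,\ U,\ F,\ -1).$$
Write $f$ as a sum of at least two words in $g_1,\dots,g_5$, with repetitions allowed. For each word in turn, write down the indices of its letters from right to left, then the index $0$, and then the indices of the letters of the inverse word from right to left. This produces a string $s_0\dots s_{\ell-1}$ with $\ell\ge2$, which we extend periodically.

Put $\pi_0=1$ and $\pi_{k+1}=g_{s_k}\pi_k$. For any unitary $X$ and symmetries $U,F$ we have
\begin{equation}\label{tape}
\pi_{k+\ell}=\pi_k,\qquad\sum_{k<\ell,\ s_k=0}\pi_k=f(X,U,F).
\end{equation}
For $0\le s\le5$, let $b_{s,k}$ be $1$ if $s_k=s$ and $0$ otherwise. Let $\theta_{s,k}=\sum_{j\geq0}3^{-j}b_{s,k+j}$, which is a rational number.

Consider the following equations. The unknowns are unitaries $X,H$, symmetries $U,F$, projections $e,c_0,\dots,c_5$, and nine arbitrary elements $Z,W,T,D_0,\dots,D_5$, which we call \emph{free}.
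\begin{gather}
X,\ U,\ F\ \text{ commute with $H$ and with $e$},\qquad H^*ZH-Z=1-\ell e,\label{R1}\\
D_s=c_s+\tfrac13H^*D_sH,\qquad c_sD_s=D_sc_s,\qquad D_se=\theta_{s,0}\,e\qquad(0\le s\le5),\label{R2}\\
We=e,\qquad H^*WH=\sum_sg_sWc_s,\qquad H^*TH=T+Wc_0.\label{R3}
\end{gather}
Only the numbers $\ell$ and $\theta_{s,0}$ depend on $\TM$. Every monomial contains at most one free unknown.

\begin{lem}\label{reader}
If \eqref{R1}--\eqref{R3} have a solution in a matricial algebra, then $\TM$ halts. If $\TM$ halts, they have a solution in real matrices in which $X,H,U,F$, $2e-1$ and all the $2c_s-1$ are signed permutation matrices, and the free unknowns have absolute row and column sums at most $\ell$.
\end{lem}

\begin{proof}
Take a solution in $\M$, and write $y^{(k)}=H^{-k}yH^k$. Taking the trace in \eqref{R1} gives $\tau(e)=1/\ell$, so $e\neq0$.

Iterating the first equation of \eqref{R2} gives $D_s=\sum_{k\ge0}3^{-k}c_s^{(k)}$. Hence $D_s$ is self-adjoint and $0\le D_s-c_s\le\frac12$. As $c_s$ commutes with $D_s$, it follows that $c_s=\chi(D_s)$, where $\chi$ is the indicator function of $[1,\infty)$. Therefore
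$$c_s^{(k)}=\chi(D_s^{(k)}),\qquad D_s^{(k+1)}=3\bigl(D_s^{(k)}-c_s^{(k)}\bigr).$$
The numbers $b_{s,k}$ and $\theta_{s,k}$ obey the same two rules. Starting from $D_se=\theta_{s,0}e$, induction gives $D_s^{(k)}e=\theta_{s,k}e$ and $c_s^{(k)}e=b_{s,k}e$ for all $k\ge0$.

Conjugate the last two equations of \eqref{R3} by $H^k$, which commutes with every $g_s$, and multiply by $e$ on the right. We find by induction that
$$W^{(k)}e=\pi_ke,\qquad T^{(k+1)}e=T^{(k)}e+b_{0,k}\pi_ke .$$
By \eqref{tape}, $T^{(m\ell)}e-Te=m\,f(X,U,F)e$ for every $m\geq1$. The left side has norm at most $2\|T\|$, so $f(X,U,F)e=0$. Thus $Xe,Ue,Fe$ form a zero of $f$ in $e\M e$, and $\TM$ halts.

Conversely, if $\TM$ halts, take the signed permutation matrices of Corollary \ref{onepoly}(i). Repeat them on $\ell$ diagonal blocks, indexed by $k=1,\dots,\ell$ modulo $\ell$. Let $H$ shift block $k$ to block $k+1$, and let $e$ be the projection on block $\ell\equiv0$. Let $c_s,D_s,Z,W,T$ be block diagonal, with $k$-th blocks
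$$b_{s,k},\qquad\theta_{s,k},\qquad k,\qquad\pi_k,\qquad\sum_{0\le j<k}b_{0,j}\pi_j$$
respectively. For block diagonal $y$, the $k$-th block of $H^*yH$ is the $(k+1)$-th block of $y$. The equations now follow from \eqref{tape} and $f=0$, and the bounds on the row and column sums are clear.
\end{proof}

\subsection{Removing the signs}

\begin{proof}[Proof of Theorem \ref{bounded}]
In \eqref{R1}--\eqref{R3}, write each projection as $(1+\sigma)/2$ with $\sigma$ unitary, and each free unknown as $\ell y$ with $y$ a contraction. Add the equations $U^2=F^2=1$ and $\sigma^2=1$. We now have $20$ unknowns and a list of polynomial equations $\rho=0$.

Introduce one more unitary $J=x_1$ with $J^2=1$. Require $Jy-yJ=0$ for each of the $20$ unknowns $y$, and replace each equation $\rho=0$ by $(1-J)\rho=0$. In each of these equations the coefficients sum to zero.

Represent $X^*$ and $H^*$ by new unitary variables, using the triples $XX^*=x_0$ and $HH^*=x_0$. Represent each monomial by a variable, built one letter at a time by triples, and declare a partial product unitary if all its letters are. No monomial has two non-unitary letters, so every triple has a unitary factor. After adding the triples $(i,0,i)$ and $(0,i,i)$, we have a system.

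Expanding shows that its linear relations have fewer than $400$ terms in total, each a monomial of length at most $4$. A term needs one row of its own and at most three new variables, each with three triples. So it accounts for at most $10$ players. There are fewer than $100$ other players, so the total is below $5000$.

If a solution in $\M$ has $J\neq1$, then cutting it down by the projection $(1-J)/2$ gives a solution of \eqref{R1}--\eqref{R3} in a matricial algebra. By Lemma \ref{reader}, $\TM$ halts. This proves (ii).

Suppose that $\TM$ halts, and take the solution of Lemma \ref{reader}. Each of the $20$ unknowns is a real matrix $y$ with absolute row and column sums at most $1$. So there is a doubly stochastic matrix $z$ with $|y_{ij}|\le z_{ij}$ for all $i,j$. Put
$$\hat y=\frac12\begin{pmatrix}z+y&z-y\\z-y&z+y\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The matrix $\hat y$ is doubly stochastic, and it is a permutation matrix if $y$ is a signed permutation matrix. It commutes with $J$ and acts as $y$ on the $(-1)$-eigenspace of $J$. Since $\Tr J=0$, these matrices and their products form a stochastic solution.
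\end{proof}

\section{Proof of the main theorem}

A subset of a Euclidean space is \emph{effectively open} if it is the union of a recursively enumerable family of open boxes with rational corners.

\begin{prop}\label{open}
If $n\geq5000$ and $p\neq2$ is computable, the complement of $K_p(n)$ is not effectively open.
\end{prop}

\begin{proof}
Given $\TM$, compute the system of Theorem \ref{bounded} and an integer $b\geq6(3\Lambda)^q$. Let $Q$ be the cube of games with values in $[0,b]$, and let $L$ be the set of games satisfying (E1)--(E6). By Theorems \ref{rigid} and \ref{bounded},
$$\TM\text{ halts}\iff K_p(n)\cap L\cap Q\neq\emptyset .$$
The equations of $L$ have computable coefficients, so the complement of $L$ is effectively open, uniformly in $\TM$.

Suppose the complement of $K_p(n)$ were effectively open too. Enumerate both families of boxes, and stop when those found so far cover $Q$. By compactness, this procedure stops exactly when $\TM$ does not halt. But the set of non-halting machines is not recursively enumerable.
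\end{proof}

For the membership problem we need one more fact.

\begin{lem}\label{span}
For every $p\geq 1$, the linear span of $K_p(n)$ has a basis of rational games.
\end{lem}

\begin{proof}
If $p$ is an even integer, the games \eqref{game} have integer values. Otherwise we show that the span contains the unanimity game of every nonempty $S$. For $|S|\le2$, use a single edge.

For $|S|=k\geq3$, distribute the vertices of a cycle of length $\nu=mk$ cyclically among the players of $S$, and divide the game by $\nu$. The values on coalitions not containing $S$ do not depend on $m$. The remaining values all equal $\varepsilon_\nu=\nu^{-1}\sum_{j<\nu}|2\cos(2\pi j/\nu)|^p$. So it suffices to show that $\varepsilon_{mk}$ is not constant in $m$. We use the classical absolutely convergent expansion
$$|2\cos t|^p=\sum_{j\in\mathbb Z}\kappa_je^{2ijt},\qquad\kappa_j=\frac{\Gamma(p+1)}{\Gamma(q+j+1)\Gamma(q-j+1)} .$$
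As $q$ is not an integer, the $\kappa_j$ with $j>q$ even are nonzero and all have the same sign. If $\nu$ is a large multiple of $4k$, then $\varepsilon_\nu=\kappa_0+2\sum_{l\geq1}\kappa_{l\nu/2}\neq\kappa_0$. On the other hand $\varepsilon_\nu\to\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $K=K_p(n)$.

(i) The closed convex cone $K$ contains no line. So its dual cone has nonempty interior, and the rational points are dense in the dual cone. Hence the complement of $K$ is the union of the open half-spaces $\sum_Sc_Sw(S)<0$, taken over the valid integer inequalities. If these were recursively enumerable, the complement would be effectively open, contrary to Proposition \ref{open}.

(ii) Let $V$ be the span of $K$. By Lemma \ref{span}, $K$ contains a rational basis of $V$. Fix one, and let $B\subset K$ be the set of its combinations with positive coefficients. If $x\in V\setminus K$, then $x-B$ is disjoint from $K$. If $y\in V\setminus K$, then $(y+B)\setminus K$ is nonempty and open in $V$, so it contains a rational game $x$, and $y\in x-B$. Thus $V\setminus K$ is the union of the sets $x-B$ over the rational games $x\in V\setminus K$.

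Let $\Pi$ be a rational projection onto $V$. The complement of $K$ is then the union of the complement of $V$ and the open rational polyhedra $\Pi^{-1}(x-B)$. If the rational games outside $K$ were recursively enumerable, this set would be effectively open, again contrary to Proposition \ref{open}.

Finally, $\E_2$ is twice the number of edges. So $K_2(n)$ is the cone generated by the unanimity games of the sets of size $1$ and $2$, and both problems reduce to rational linear algebra.
\end{proof}

\begin{rem}
Theorem \ref{rigid}(a) uses only bipartite graphs in which all vertices on one side have degree $3$, and the proof of (b) applies to arbitrary Hermitian matrices. So Theorem \ref{main}(i) also holds if validity refers to these bipartite graphs only, or to all Hermitian block matrices.
\end{rem}

\begin{cor}
For $n\geq5000$ and rational $p\geq1$ with $p\ne2$, no computable function of the coefficients of an invalid integer inequality bounds the order of its smallest counterexample.
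\end{cor}

\begin{proof}
The $p$-energies are algebraic numbers and can be compared exactly. Such a bound would therefore decide validity.
\end{proof}

\begin{exa}
The $4$-energy is $2m_1+4m_2+8m_4$, where $m_1$, $m_2$ and $m_4$ count edges, paths with two edges, and $4$-cycles. Consider graphs whose vertices are colored with $5000$ colors, and count these three subgraphs according to the colors they use. By Theorem \ref{main}, linear inequalities among this fixed finite list of counts are undecidable.
\end{exa}

\section{Four players and arbitrary convex functions}

Let $A$ be a Hermitian matrix whose indices are divided among four players, and let $\varphi:\mathbb R\to\mathbb R$ be convex. Put
$$w(S)=\Tr \varphi(A_S),\qquad v(S)=w(S)-\sum_{i\in S}w(i).$$
The argument of \cite{AA} shows that $w$ is totally balanced. It also satisfies the following inequalities.

\begin{thm}\label{four}
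For every convex $\varphi$ and every $0<a\le1$,
\begin{equation}\label{new}
v(123)+v(124)\ \geq\ a\bigl(v(13)+v(24)\bigr)+\frac{4(1-a)}{2-a}\,v(12).
\end{equation}
For each $a$ the last coefficient is best possible, even for the energy of complete bipartite graphs. In particular, $K_1(4)$ is not polyhedral.
\end{thm}

\begin{proof}
On a finite set, $\varphi$ agrees with an affine function plus a nonnegative combination of functions $|x-t|$. Affine functions give $v=0$. After shifting and perturbing $A$, we may therefore assume that $\varphi(x)=|x|$ and that $A$ is invertible.

Let $P_S$ be the coordinate projection of $S$. Then $w(S)\le\Tr(P_SY)$ whenever $Y\geq A$ and $Y\geq-A$; see \cite{ACJR} for semidefinite formulations of the energy. For $D>0$, the matrix
$$Y_D=D^{-1/2}\,|D^{1/2}AD^{1/2}|\,D^{-1/2}$$
is positive definite and satisfies $Y_DA^{-1}Y_D=A$ and $\Tr(DY_D)=\Tr|D^{1/2}AD^{1/2}|$. Let $Y_+$ and $Y_-$ correspond to $D=P_{123}+\varepsilon$ and $D=P_{124}+\varepsilon$. As $\varepsilon\to0$,
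\begin{equation}\label{top}
\Tr(P_{123}Y_+)+\Tr(P_{124}Y_-)\le w(123)+w(124)+o(1).
\end{equation}
Write $Y_\pm=C\pm B$, and for real $s$ put
$$Y(s)=C+sB+\tfrac12(s^2-1)BC^{-1}B .$$

We claim that $Y(s)\geq\pm A$. After a congruence we may take $C=1$. Subtracting and adding the two identities $Y_\pm A^{-1}Y_\pm=A$ gives $AB=-BA$ and $A^2=1-B^2$. So $R=\pm A-sB$ has $R^2=1+(s^2-1)B^2$, and the claim is the inequality $R\le(1+R^2)/2$.

Let $c=4(1-a)/(2-a)$, $m=(2-a)/a$ and $d=a/m$. Then $a+c+d=2$ and $a+dm^2=2$, so
$$aY(1)+cY(0)+dY(-m)=aY(-1)+cY(0)+dY(m)=Y_++Y_- .$$
Bound $w(13)$ and $w(3)$ using $Y(1)$, and $w(24)$ and $w(4)$ using $Y(-1)$. Bound $w(12)$, $w(1)$ and $w(2)$ using $Y(0)$, $Y(-m)$ and $Y(m)$ respectively. It follows that
$$a\bigl(w(13)+w(24)\bigr)+c\,w(12)+d\bigl(w(1)+w(2)\bigr)+(1-a)\bigl(w(3)+w(4)\bigr)$$
is at most the left side of \eqref{top}. Letting $\varepsilon\to0$ gives \eqref{new}.

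For sharpness, let player $i$ own $\alpha_i$ and $\beta_i$ vertices on the two sides of a complete bipartite graph. Then $w(S)=2\sqrt{\alpha(S)\beta(S)}$, and by scaling this game lies in $K_1(4)$ for all positive real $\alpha_i,\beta_i$. Take $\alpha_i=\mu_i(1+\varepsilon z_i)$ and $\beta_i=\mu_i(1-\varepsilon z_i)$. As $\varepsilon\to0$,
$$\varepsilon^{-2}v(S)\to\min_t\sum_{i\in S}\mu_i(z_i-t)^2 .$$
Choose $z=(-m,m,1,-1)$ and $\mu=(1,1,M,M)$, and let $M\to\infty$. The limits are $2m^2+2$ for the coalitions $123$ and $124$, $(m+1)^2$ for $13$ and $24$, and $2m^2$ for $12$. Both sides of \eqref{new} then equal $8(a^2-2a+2)/a^2$.

The best coefficient is thus a strictly concave function of $a$. For a polyhedral cone it would be piecewise linear.
\end{proof}

\begin{exa}
The glove game $v(S)=\min(|S\cap\{1,4\}|,|S\cap\{2,3\}|)$ is totally balanced, being a minimum of additive games \cite{KZ}. For $a=2/3$, inequality \eqref{new} would read $2\geq7/3$. So this game is not a limit of sums of games $\Tr \varphi(A_S)$ and additive games, whatever convex functions and matrices are used.
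\end{exa}

\section{Conclusions and further questions}

Among the computable exponents $p\ge1$, only $p=2$ gives games whose linear inequalities can be described effectively for every number of players. Three questions remain.

First, what is the least $n$ for which validity on $K_1(n)$ is undecidable? We know that it is at most $5000$, and we do not know whether $K_1(4)$ is semialgebraic.

Second, Theorem \ref{main} treats one power function at a time. For the cone generated by all convex functions together, Theorem \ref{four} shows that with four players it is not polyhedral and is smaller than the cone of totally balanced games. We have not determined whether its inequalities are decidable.

Third, the graphs in Theorem \ref{rigid} have unbounded degrees on one side. In view of the chemical origin of the energy, it would be interesting to know whether Theorem \ref{main} holds for graphs of maximum degree $3$.

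\end{document}
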